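# Robust Spanning Trees and Bases with Interval Data: A Trichotomy for Minor-Closed Classes over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Aron and Van Hentenryck attributed the difficulty of the robust spanning tree problem with interval data (RSTID) to two sources, the topology of the graph and the numbers in the intervals. This paper determines the role of each. We consider robust bases in any minor-closed class of matroids, given by matrices over a fixed finite field, and show that exactly one of three cases occurs.

1. The class omits a planar graph, and the problem is solvable in polynomial time.
2. The class contains all planar graphs but omits a clique and its dual. The problem is NP-hard, but has an efficient approximation scheme and a subexponential exact algorithm.
3. The problem has no approximation scheme unless P = NP, and no subexponential algorithm under the Exponential Time Hypothesis (ETH).

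The algorithms are deterministic and accept arbitrary intervals, whereas the lower bounds use only the interval $[0,1]$. Topology alone therefore decides the case. The numbers matter on a finer scale: on graphs of treewidth $w$, the zero-one problem is fixed-parameter tractable, while RSTID is W[1]-hard and, under ETH, the exponent of our $n^{O(w)}$ bound is optimal.

**Keywords:** Robust spanning tree, minmax regret, interval data, central tree, matroid minors.

## 1 Introduction

When the costs of an optimization problem are known only to lie in intervals, a solution can be judged by its largest possible loss against the optimum in hindsight. This is the *robust deviation*, or minmax regret, criterion of Kouvelis and Yu [25]. Applied to spanning trees, it gives the RSTID problem, which arises in the design of communication networks [25, 29].

Aron and Van Hentenryck [3], and independently Averbakh and Lebedev [5], proved that RSTID is NP-hard. The proof in [3] identifies the instances whose intervals are all $[0,1]$ with Deo's central tree problem [12, 7]. That paper also shows that RSTID is hard on complete graphs, where central trees are easy to find, and concludes that topology and numerical data are separate sources of difficulty. Two questions follow. Which topologies make the problem hard? What do the numbers add?

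Later work gives partial information. The midpoint scenario yields a 2-approximation [21]. Polynomial algorithms are known for uniform matroids [4] and for instances close to trivial ones [15]. Lee, Tsai and Wang [26] ruled out an approximation scheme and, under ETH, a subexponential algorithm for central trees in general graphs. Kasperski and Zieliński [22] raised the inapproximability bound to $1.00256937$.

Very cheap and very expensive intervals simulate contraction and deletion. The proof for complete graphs in [3] uses expensive edges in just this way, to hide a subgraph. The natural setting for the two questions is thus a minor-closed class, and this paper answers both in that setting. We treat graphs and, more generally, matroids over any fixed finite field.

Theorem 8.1 locates the boundaries of polynomial solvability, of approximation schemes and of subexponential solvability. Each boundary is the same for arbitrary intervals as for $[0,1]$. The main contribution is on the algorithmic side, since the lower bounds for general graphs are already in [26]. Theorem 9.1 then exhibits a difficulty that is purely numerical.

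Section 2 fixes the notation, and Section 3 extends the link with central trees to arbitrary intervals. Section 4 gives the zero-one lower bounds. Section 5 develops a decomposition, which Sections 6 and 7 use for exact and approximate solution. Section 8 assembles the classification, and Section 9 treats treewidth.

## 2 The Robust Base Problem

Let $M$ be a matroid on a set $E$ of $n$ elements, given by a matrix over a fixed field $GF(q)$. We write $r$ for its rank function, $\mathrm{cl}$ for closure, and
$$\lambda(X)=r(X)+r(E\setminus X)-r(E)$$
for its **connectivity function**. Graphs may have parallel edges, and $\log$ has base 2.

Each element $e$ has an interval $[\ell_e,u_e]$ with rational endpoints and **width** $d_e=u_e-\ell_e$. For a vector $c$, let $c(X)=\sum_{e\in X}c_e$, and let $\mu(c)=\mu_M(c)$ be the least cost of a base. The **robust deviation** of a base $B$ is
$$\Delta(B)=\max_{\ell\le c\le u}\,\bigl(c(B)-\mu(c)\bigr).$$
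The **robust base problem** asks for a base attaining $\mathrm{OPT}=\min_B\Delta(B)$. RSTID is the case of the cycle matroid of a connected graph. In running times, "poly" denotes a polynomial in the input length.

For $X\subseteq E$, let $c^X$ equal $\ell$ on $X$ and $u$ elsewhere. The following description of the worst case holds for any family of feasible sets.

**Lemma 2.1 ([29]).** $\Delta(B)=u(B)-\mu(c^{E\setminus B})$.

A greedy base has exactly $r(\{e:c_e\le t\})$ elements of cost at most $t$. Hence, for any two cost vectors,
$$\mu(c)-\mu(c')=\int_{-\infty}^{\infty}\bigl(r(\{e:c'_e\le t\})-r(\{e:c_e\le t\})\bigr)\,dt.\tag{1}$$

We also use the matroid form of a reduction due to Eppstein [14].

**Lemma 2.2.** *Let $T\subseteq E$, and fix costs and a tie-breaking order on $E\setminus T$. Let $B_1$ and $B_2$ be the greedy bases of $M\setminus T$ and $M/T$. Then $B_2\subseteq B_1$, and the minor $N=(M|(T\cup B_1))/B_2$ has at most $2|T|$ elements. Every extension $c$ of the costs to $T$ satisfies $\mu_M(c)=\mu_N(c)+c(B_2)$.*

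*Proof.* The greedy algorithm takes an element exactly when its predecessors do not span it. So $B_2\subseteq B_1$. Wherever the elements of $T$ are placed in the order, all of $B_2$ is taken and nothing outside $T\cup B_1$ is taken. Finally, $|B_1|-|B_2|=\lambda(T)\le|T|$. □

## 3 Central Bases

An instance is **zero-one** if all its intervals are $[0,1]$. Lemma 2.1 then gives
$$\Delta(B)=r(E\setminus B)=\max_{B'\text{ a base}}|B'\setminus B|.\tag{2}$$
A robust base is therefore **central**: it minimizes the largest distance to another base. For graphs, this is the equivalence proved in [3].

For general intervals, the rank function is replaced by a submodular function. Put $C_t(X)=\{e:c^X_e\le t\}$ and
$$g(X)=\mu(u)-\mu(c^X)=\int\bigl(r(C_t(X))-r(C_t(\emptyset))\bigr)\,dt .$$
The integral shows that $g$ is nondecreasing and submodular, with $g(\emptyset)=0$ and $g(\{e\})\le d_e$. We write $g(Y\mid Z)=g(Y\cup Z)-g(Z)$ and define
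$$H(X)=d(X)-g(X)+g(E\setminus X)=d(X)+\mu(c^X)-\mu(c^{E\setminus X}).$$
The next theorem removes the requirement that the solution be a base.

**Theorem 3.1.** *$\mathrm{OPT}=\min_{X\subseteq E}H(X)$. For every $X$, a minimum base $B$ for the costs $c^X$ satisfies $\Delta(B)\le H(X)$.*

*Proof.* For a base $B$ we have $\mu(c^B)\le\ell(B)$, so $H(B)\le\Delta(B)$ by Lemma 2.1. Conversely, let $B$ be a minimum base for $c^X$. Then $u(B)=\mu(c^X)+d(B\cap X)$, and
$$\mu(c^{E\setminus B})\ge\mu(c^{E\setminus(B\cap X)})\ge\mu(c^{E\setminus X})-d(X\setminus B).$$
Subtracting gives $\Delta(B)\le H(X)$. □

The **dual instance** consists of $M^*$ and the intervals $[-u_e,-\ell_e]$. We mark its functions with a star. From $\mu_{M^*}(-c)=\mu(c)-c(E)$ we obtain $g^*(X)=d(X)+g(E\setminus X)-g(E)$. It follows that, for all $X$ and all disjoint $Y,Z$,
$$H^*(E\setminus X)=H(X),\qquad g(Y\mid Z)=d(Y)-g^*\bigl(Y\mid E\setminus(Y\cup Z)\bigr).\tag{3}$$

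## 4 The Zero-One Problem

Like the reductions in [22, 26], the one below encodes a packing problem in a central tree. It preserves planarity, so it supplies all the zero-one lower bounds that we need.

**Theorem 4.1.** *The zero-one problem is NP-hard on planar graphs. On graphic matroids, and on cographic matroids, it is APX-hard and, under ETH, has no $2^{o(n)}$ algorithm.*

*Proof.* On graphs of maximum degree three, vertex cover is APX-hard [1] and has no subexponential algorithm under ETH [20]. It is NP-hard when the graph is also planar [16]. Components can be treated separately, so let $G_0$ be a connected graph of maximum degree at most three, with $m\ge1$ edges and vertex cover number $\tau$.

Replace each edge by two paths of length two, and let $Z$ be the set of the $2m$ new vertices. Add a tree on $Z$ and double its edges. Call the result $G$. If $G_0$ is planar, we choose this tree among the edges that join consecutive neighbours of an original vertex in an embedding. These edges connect $Z$, and $G$ is planar.

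A spanning tree $T$ misses at least one copy of each doubled edge, so $Z$ lies in one component of $G-T$. Every other component is a single original vertex. These vertices are independent in $G_0$, since otherwise $T$ would contain a 4-cycle. Conversely, the edges of $G$ incident with an independent set of $G_0$ form a forest, which extends to a spanning tree.

By (2), $\mathrm{OPT}=2m-1+\tau$, and every $T$ yields a vertex cover of size $\Delta(T)-2m+1$. Since $m\le3\tau$, a ratio of $1+\varepsilon$ for $G$ gives a ratio of $1+7\varepsilon$ for $G_0$. The graph $G$ has $O(m)$ edges. Finally, distances between bases are unchanged by complementation, which gives the cographic case. □

## 5 Matroids without Clique Minors

Call $M$ **$s$-free** if neither $M$ nor $M^*$ has an $M(K_s)$ minor. This section shows how to cut an $s$-free matroid into small, nearly independent pieces. Constants may depend on $q$ and $s$. We rely on two published theorems.

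**Theorem 5.1 ([18]).** *There is an integer $\gamma=\gamma(q,s)\ge1$ such that a simple $GF(q)$-representable matroid of rank $\rho$ with no $M(K_s)$ minor has at most $\gamma\rho$ elements.*

A graph $\Pi$ is an **induced minor** of a graph $\Gamma$ if $\Gamma$ has disjoint connected vertex sets $V_x$, $x\in V(\Pi)$, such that an edge joins $V_x$ to $V_y$ exactly when $xy\in E(\Pi)$.

**Theorem 5.2 ([24]).** *For fixed $\Pi$, a graph with $m$ edges and no induced minor $\Pi$ has a vertex separator of size $O(1+\sqrt m)$ that leaves at most two thirds of the vertices on each side.*

The **standard matrix** of a base $B$ has rows indexed by $B$, and its column $e$ expresses $e$ in terms of $B$. The **fundamental graph** $\Gamma_B$ is the bipartite graph on $E$ that joins $b\in B$ to $e\notin B$ when entry $(b,e)$ is nonzero. Removing a vertex of $\Gamma_B$ corresponds to contracting it if it is in $B$, and to deleting it otherwise. The same graph is the fundamental graph of $E\setminus B$ in $M^*$.

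**Lemma 5.3.** *There is a graph $\Pi$, depending only on $q$ and $s$, that is not an induced minor of any fundamental graph of an $s$-free matroid.*

*Proof.* Fix an integer $k>2\gamma+1$. Take the complete bipartite graph with $2k$ left vertices and $4^k\binom k2$ right vertices. Expand each vertex into a cycle with one vertex per incident edge, obtaining a cubic graph $\Pi_0$. Let $\Pi$ be $\Pi_0$ with every edge subdivided three times, and suppose that $\Pi$ is an induced minor of $\Gamma_B$.

We first find an induced subdivision of $\Pi_0$. For each edge $vw$ of $\Pi_0$, work inside the union of its three subdividing sets, and take a shortest path from a neighbour of $V_v$ to a neighbour of $V_w$. This path has at least three vertices. Only its first vertex has a neighbour in $V_v$, and only its last has one in $V_w$.

Fix $v$. Let $x_1,x_2,x_3$ be the first vertices of the three paths at $v$, and let $y_1,y_2,y_3$ be their successors. In the subgraph induced by $V_v$ and these six vertices, each $y_i$ has degree one. There, take a shortest $y_1y_2$-path $P$, and a shortest path from $y_3$ to a vertex $z$ with a neighbour on $P$. If $z$ has several neighbours on $P$, the first and last are nonadjacent because $\Gamma_B$ is bipartite, and we discard the vertices of $P$ strictly between them. In either case we obtain an induced subdivided claw with leaves $y_1,y_2,y_3$. The claws and paths together form an induced subdivision of $\Pi_0$ in which every edge is subdivided.

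Each right cycle is attached to one branch vertex on each of the $2k$ left cycles. Record which of these vertices lie in $B$. Some $\binom k2$ right cycles have the same record, and this record is constant on some $k$ left cycles. Passing to $M^*$ if necessary, assume that the corresponding branch vertices all lie in $B$.

Connect each pair of these $k$ left cycles by a path through its own right cycle. On each left cycle, keep a minimal arc containing the ends of its connecting paths. The arcs and paths form an induced subgraph in which every vertex outside $B$ has degree two. In the corresponding minor, every nonbasic column thus has two nonzero entries and can be viewed as an edge between two rows.

Contract the nonbasic columns on the arcs, and all but one on each connecting path. The contracted columns form a forest on the rows with $k$ components, so the resulting matroid has rank $k$, with one coordinate per component. The remaining $\binom k2$ nonbasic columns have distinct supports of size two. As $\binom k2>\gamma k$, this contradicts Theorem 5.1. □

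Theorem 5.2 helps only if the fundamental graph is sparse, and this can fail even for planar graphs. We therefore construct a suitable base, an analogue of a low-stretch spanning tree [2]. Put
$$h=q\gamma,\qquad\beta=1+2\ln n,\qquad\zeta(n)=n/2^{\sqrt{\log n}}.$$
We need two facts. The first follows Davies et al. [11], who used Theorem 5.1 in this way to find short circuits.

**(A)** For a nonempty set $R$ of rows of a standard matrix of an $s$-free matroid, the columns have at most $h|R|$ distinct restrictions to $R$. The distinct nonzero restrictions can be partitioned into $h$ linearly independent sets.

Indeed, these restrictions represent elements of $M/(B\setminus R)$. Any set of distinct nonzero restrictions of rank $\rho$ therefore has at most $(q-1)\gamma\rho$ members, and Edmonds' covering theorem [13] applies.

**(B)** Suppose that the rows have nonnegative weights of total at most $W$. Given at most $n^2$ sets of rows, each of size at least $D>0$, we can find in polynomial time a set of rows of weight at most $\beta W/D$ that meets them all.

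This is the greedy covering bound [9], compared with the fractional cover that assigns $1/D$ to every row.

**Lemma 5.4.** *For an $s$-free matroid, one can find in polynomial time a base $B$ and a set $S$ of at most $\zeta(n)$ elements such that $\Gamma_B-S$ has at most $n^{1+o(1)}$ edges.*

*Proof.* We maintain $B$, $S$ and a number $W\ge n$ such that the columns outside $S$ have at most $W$ nonzero entries in total. Initially $B$ is any base, $S=E$ and $W=n$. If $S\neq\emptyset$, a round proceeds as follows.

Weight each row by its number of nonzero entries outside $S$, and put $D=2h\beta W/|S|$. Consider the columns of $S$ together with the zero vector. By (B), we find a set $R$ of rows, of weight at most $|S|/(2h)$, such that any two of these vectors that agree on $R$ differ in fewer than $D$ entries.

Group the columns of $S$ by their restriction to $R$, and choose a representative of each group whose restriction is nonzero. By (A), there is a set $Z$ of representatives with independent restrictions whose groups, together with the zero group, contain at least $|S|/h$ columns. Call the set of these columns $S_1$. The set $Z\cup(B\setminus R)$ is independent. Extend it to the new base.

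Each column of $S_1$ is a combination of at most one member of $Z$ and fewer than $D$ members of $B\setminus R$. A column outside $S$ that vanishes on $R$ keeps its old expression. We remove $S_1$ from $S$, and add to $S$ the columns outside it that do not vanish on $R$. There are at most $|S|/(2h)$ such columns. Thus $|S|$ is multiplied by at most $1-1/(2h)$, and we may replace $W$ by $(2h\beta+2)W$.

After at most $\lceil2h\sqrt{\log n}\,\rceil$ rounds, $|S|\le\zeta(n)$ and $W\le n\cdot(O(\log n))^{O(\sqrt{\log n})}=n^{1+o(1)}$. □

**Theorem 5.5.** *For an $s$-free matroid with $n\ge2$, one can find in polynomial time a partition $(E_1,E_2)$ of $E$ with $|E_1|,|E_2|\le4n/5$ and $\lambda(E_1)=O(\zeta(n))$.*

*Proof.* For bounded $n$, split $E$ evenly. Otherwise take $B$ and $S$ from Lemma 5.4. By Theorem 5.2 and Lemma 5.3, $\Gamma_B-S$ has a balanced separator of size at most $n^{1/2+o(1)}$. The node-cut algorithm of Leighton and Rao [27] finds a separator $S'$, larger by a factor $O(\log n)$, whose sides have at most $3n/4$ vertices.

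Removing $S\cup S'$ leaves a minor that is the direct sum of the two sides. Restoring an element raises the connectivity by at most one. We may therefore add $S\cup S'$ to either side. □

A **decomposition** is a rooted binary tree whose leaves are the elements of $E$. We identify a node with the set $P$ of leaves below it. The **width** of the decomposition is the largest value of $\lambda(P)$.

**Corollary 5.6.** *For an $s$-free matroid, the following can be found in polynomial time:*

*(a) a decomposition of width $O(\zeta(n)\log n)$;*

*(b) for any $\varepsilon>0$, a partition $\mathcal P$ of $E$ into sets of size at most $K=K(q,s,\varepsilon)$ with $\sum_{P\in\mathcal P}r(P)\le r(E)+\varepsilon n$.*

*Proof.* Apply Theorem 5.5 recursively to restrictions of $M$. The recursion has depth $O(\log n)$, and $\lambda_M(P)\le\lambda_M(P')+\lambda_{M|P'}(P)$ for $P\subseteq P'$. This gives (a).

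For (b), stop at sets of size at most $K$. Splitting a set of size $m$ raises the sum of ranks by $O(2^{-\sqrt{\log m}})$ per element. The total per element is
$$O\Bigl(\sum_{i\ge0}2^{-\sqrt{\log((5/4)^iK)}}\Bigr),$$
which tends to zero as $K$ grows. □

## 6 Exact Algorithms

We minimize $H$ by dynamic programming over boundary subspaces, in the manner of [19]. Write $\langle\cdot\rangle$ for linear span. For a node $P$, the space $V_P=\langle P\rangle\cap\langle E\setminus P\rangle$ has dimension $\lambda(P)$. The **trace** of $X\subseteq P$ is the function
$$t\mapsto\langle C_t(X)\cap P\rangle\cap V_P .$$

**Lemma 6.1.** *Given a decomposition with at most $\Theta$ distinct traces at each node, a robust base can be found in time $\Theta^{O(1)}\,\mathrm{poly}$.*

*Proof.* Let $H_P$ be the function $H$ of $M|P$. The *signature* of $X\subseteq P$ consists of the traces of $X$ and $P\setminus X$. Let $P$ have children $P_1,P_2$. For $S_i\subseteq P_i$, put $A_i=\langle S_i\rangle\cap V_{P_i}$. Then
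$$r(S_1\cup S_2)=r(S_1)+r(S_2)-\dim(A_1\cap A_2),$$
$$\langle S_1\cup S_2\rangle\cap V_P=(A_1+A_2)\cap V_P .$$
The first identity holds because $\langle P_1\rangle\cap\langle P_2\rangle\subseteq V_{P_1}\cap V_{P_2}$. For the second, if $x_i\in\langle S_i\rangle$ and $x_1+x_2\in\langle E\setminus P\rangle$, then each $x_i$ lies in $\langle E\setminus P_i\rangle$.

By (1), the signatures of $X_1\subseteq P_1$ and $X_2\subseteq P_2$ therefore determine both the signature of $X_1\cup X_2$ and the difference $H_P(X_1\cup X_2)-H_{P_1}(X_1)-H_{P_2}(X_2)$. At each node, it suffices to store one best set for every signature that occurs. We build this table from all pairs of entries of the children, and apply Theorem 3.1 at the root. □

**Theorem 6.2.** *If $M$ has branch-width at most $w$ and the intervals have $p$ distinct endpoints, a robust base can be found in time $f(q,w)\,p^{O(w)}\,\mathrm{poly}$, for some function $f$.*

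*Proof.* A decomposition of width $w'=O(w)$ can be found in time $f(w)\,\mathrm{poly}$ [28]. A trace is an increasing chain of subspaces ending in $V_P$. It is described by a basis of $V_P$ and the endpoint at which each basis vector enters. Hence $\Theta\le(q^{w'}p)^{w'}$. □

The factor $q^{O(w^2)}$ in this count is too large for the width in Corollary 5.6(a). In an $s$-free matroid, however, few traces can occur.

**Theorem 6.3.** *For fixed $q$ and $s$, a robust base of an $s$-free matroid can be found in time $2^{O(\zeta(n)\log^4n)}\,\mathrm{poly}=2^{o(n)}\,\mathrm{poly}$.*

*Proof.* By Corollary 5.6(a) and Lemma 6.1, it is enough to show that a node $P$ with $\lambda(P)=w$ has $2^{O(w\log^3n)}$ traces.

Let $I$ be a base of $M/P$, and extend it to a base $I\cup T$ of $M\setminus P$. Then $|T|=w$. Projection modulo $\langle I\rangle$ is injective on $\langle P\rangle$ and identifies $V_P$ with $\langle T\rangle$. We may therefore compute traces in the minor $(M/I)|(P\cup T)$.

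Given $X\subseteq P$, apply Lemma 2.2 to this minor with the costs $c^X$ on $P$. Put $P_t=C_t(X)\cap P$. The set $B_1\cap P_t$ spans $P_t$, and $B_2\setminus P_t$ is independent modulo $\langle T\cup P_t\rangle$. So a combination of $T$ lies in $\langle P_t\rangle$ exactly when, in $N$, it is spanned by $(B_1\setminus B_2)\cap P_t$. The trace is thus determined by a standard matrix of $N$, with its columns labelled, and by at most $w$ endpoints.

This matrix has at most $2w$ rows and columns, and $N$ is $s$-free. Suppose that $i\ge2$ of its columns pairwise differ in at least $D\ge1$ entries. By (B) with unit weights, they are distinguished by at most $2w\beta/D$ rows. Hence $i\le2hw\beta/D$ by (A). Among any $i$ columns, then, some two differ in at most $2hw\beta/i$ entries.

Repeatedly remove one column of a closest pair, and list the columns in the reverse order of removal. The $i$-th column differs from an earlier one in at most $2hw\beta/i$ entries. The whole matrix is therefore described by $O(w\log^2n)$ items of $O(\log n)$ bits each. □

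## 7 The Approximation Scheme

Corollary 5.6(b) loses an amount of rank proportional to the number of elements. To use it we must overcome two obstacles: OPT can be tiny compared with $d(E)$, and the widths can range over many scales.

We begin by fixing some elements, in the spirit of the principal partition of [23]. Let $0<\varepsilon\le1/2$. By submodular minimization, choose

- a set $F\subseteq E$ minimizing $g(F)-\varepsilon d(F)$, and
- a set $J\subseteq E\setminus F$ minimizing $g^*(J)-\varepsilon d(J)$.

Put $E_0=E\setminus(F\cup J)$ and $\Lambda=d(E_0)+g(F)+g^*(J)$.

**Lemma 7.1.** *Some $Y\subseteq E_0$ satisfies $H(J\cup Y)\le\mathrm{OPT}/(1-\varepsilon)^2$. Moreover, $\Lambda\le12\,\mathrm{OPT}/\varepsilon$.*

*Proof.* The function $d-g$ is nonnegative and nondecreasing. Take any $X$ and put $P=X\cap F$. The choice of $F$ gives $g(P\mid F\setminus P)\le\varepsilon d(P)$. Therefore
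$$H(X\setminus F)-H(X)\le g(P\mid E\setminus X)\le\varepsilon d(P),$$
and also
$$d(P)\le(d-g)(X)+g(F)\le(d-g)(X)+g(F\setminus P)+\varepsilon d(P)\le H(X)+\varepsilon d(P).$$
Together these give $H(X\setminus F)\le H(X)/(1-\varepsilon)$. By (3), the same argument in the dual instance gives $H(X\cup J)\le H(X)/(1-\varepsilon)$. Applying both operations to a minimizer of $H$ produces the required set $X^\circ=J\cup Y$, and $H(X^\circ)\le4\,\mathrm{OPT}$.

Every $A\subseteq E_0$ satisfies $g(A)\ge g(A\mid F)\ge\varepsilon d(A)$. Hence $g(F)$ and $\varepsilon d(E_0\setminus Y)$ are both at most $g(E\setminus X^\circ)\le H(X^\circ)$. Dually, $g^*(J)$ and $\varepsilon d(Y)$ are at most $H(X^\circ)$. So $\Lambda\le(2+2/\varepsilon)\cdot4\,\mathrm{OPT}\le12\,\mathrm{OPT}/\varepsilon$. □

The fixed elements still influence the objective, and their widths are not bounded in terms of $\Lambda$. We measure them differently. Given a set $F$, order it by nondecreasing $\ell_e$. The **lifetime** of $e\in F$ is
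$$\tau_e=g(\{e\}\mid\text{the predecessors of }e\text{ in }F),$$
so that $\tau(F)=g(F)$. The next lemma is an elementary relative of the stability theorem for persistence diagrams [10].

**Lemma 7.2.** *In any instance, let $Y,Z,F$ be any pairwise disjoint sets.*

*(a) If $d_e\le\sigma$ for all $e\in Y$, then $0\le g(Y\mid Z)-g(Y\mid Z\cup F)\le\sigma|F|$.*

*(b) If $F'\subseteq F$ contains every element of lifetime greater than $\eta\ge0$, then $0\le g(Y\mid Z\cup F')-g(Y\mid Z\cup F)\le\eta|Y|$.*

*Proof.* The lower bounds follow from submodularity. The value $g(\{e\}\mid A)$ is the length of $\{t\ge\ell_e:e\notin\mathrm{cl}\,C_t(A)\}$, which is an initial segment of $[\ell_e,\infty)$. Consequently,
$$C_t(A')\subseteq\mathrm{cl}\,C_{t+\eta}(A)\text{ for all }t\quad\Longrightarrow\quad g(\{e\}\mid A)\le g(\{e\}\mid A')+\eta.\tag{4}$$

For (a), it suffices to treat $F=\{e\}$ and iterate. The difference then equals $g(\{e\}\mid Z)-g(\{e\}\mid Z\cup Y)$. Since $C_t(Z\cup Y)\subseteq C_{t+\sigma}(Z)$, it is at most $\sigma$ by (4).

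For (b), let $e\in F\setminus F'$ have $\ell_e\le t$. As $\tau_e\le\eta$, the element $e$ is spanned by $C_{t+\eta}(\emptyset)$ and its predecessors in $F$. These predecessors also have lower endpoints at most $t$. Induction along the order gives $C_t(A\cup F)\subseteq\mathrm{cl}\,C_{t+\eta}(A\cup F')$ for every $A$. Now add the elements of $Y$ one at a time and apply (4) to each. □

Return to the sets $F$ and $J$ chosen above, and define lifetimes in $J$ using the dual instance. Thus $\Lambda=d(E_0)+\tau(F\cup J)$. For $Y\subseteq E_0$, put $a(Y)=g(Y\mid J)$ and $b(Y)=g(Y\mid F)$. Then
$$H(J\cup Y)=\text{constant}+d(Y)-a(Y)+b(E_0\setminus Y).\tag{5}$$

**Lemma 7.3.** *Let $M$ be $s$-free, let $k\ge2$ be an integer, and put $\delta=1/k$. In time $f(q,s,k)\,\mathrm{poly}$, one can find a partition of $E_0$ into blocks of size at most $K(q,s,k)$, and functions $\hat a,\hat b$, such that*
$$|a(Y)-\hat a(Y)|\le9\delta\Lambda,\qquad|b(Y)-\hat b(Y)|\le9\delta\Lambda\qquad\text{for all }Y\subseteq E_0.$$
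*Each of $\hat a,\hat b$ is a sum of polynomial-time computable terms, each depending only on the intersection of $Y$ with one block.*

*Proof.* *Step 1: separating the scales.* An element of positive width has level $i$ if $\delta^{i+1}<d_e\le\delta^i$. As in the shifting technique [6], choose a residue class of levels modulo $k$ whose elements in $E_0$ have total width at most $\delta d(E_0)$. These elements, and those of width zero, become singleton blocks that $\hat a$ and $\hat b$ ignore. The error is at most $\delta\Lambda$.

The remaining elements of $E_0$ form groups $Q$ of $k-1$ consecutive levels. Each group has a scale $\sigma_Q$, and its widths lie in $(\delta^{k-1}\sigma_Q,\sigma_Q]$. Distinct scales differ by powers of $\delta^k$, so
$$\sum_{Q:\,\sigma_Q\le x}\sigma_Q\le2x\qquad(x\ge0).\tag{6}$$

Expand $a(Y)$ into the marginal values of the sets $Y\cap Q$, in decreasing order of scale. Every element of a group preceding $Q$ has width greater than $\sigma_Q/\delta$. By Lemma 7.2(a) and (6), replacing $a(Y)$ by $\sum_Qa(Y\cap Q)$ causes an error of at most
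$$\sum_Q\sigma_Q\,\bigl|\{e\in E_0:d_e>\sigma_Q/\delta\}\bigr|\le2\delta\Lambda .$$
The same holds for $b$.

*Step 2: simplifying the fixed elements.* Fix a group $Q$ with scale $\sigma$. Call $e\in F\cup J$ *long* if $\tau_e>\sigma/\delta$, *short* if $\tau_e\le\delta^k\sigma$, and *medium* otherwise. Put $Z=F_{\rm long}\cup J_{\rm short}$. For $Y\subseteq Q$, define
$$a_Q(Y)=g(Y\mid Z\cup J_{\rm med}),\qquad b_Q(Y)=g(Y\mid Z\cup F_{\rm med}).$$

The conditioning sets of $a$ and $a_Q$ differ only in long elements. By Lemma 7.2(a), $|a(Y)-a_Q(Y)|$ is at most $\sigma$ times the number of long elements. By (6), these errors total at most $2\delta\Lambda$ over all groups.

To pass from $b$ to $b_Q$, we remove $F_{\rm short}$ from the conditioning set and then add $J_{\rm short}$. The first change costs at most $\delta^k\sigma|Y|$ by Lemma 7.2(b). By (3), the second change removes $J_{\rm short}$ from a conditioning set of $g^*$ that contains $J$. Lemma 7.2(b) for the dual instance gives the same bound. As $\delta^k\sigma|Q|\le\delta d(Q)$, these errors also total at most $2\delta\Lambda$.

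*Step 3: cutting a small minor.* Let $T_Q$ consist of $Q$ and its medium elements. By (6),
$$\sum_Q\sigma_Q|T_Q|\le2\delta^{-k}\Lambda.\tag{7}$$
Each value of $a_Q$ or $b_Q$ has the form $\mu(c)-\mu(c')$, where $c'\le c\le c'+\sigma$ coordinatewise. All these cost vectors agree with $c^Z$ outside $T_Q$. By Lemma 2.2, we may evaluate them all in a single minor $N$ with at most $2|T_Q|$ elements.

Apply Corollary 5.6(b) to $N$ with accuracy $\delta^{k+1}$. Let $\hat N$ be the direct sum of the restrictions of $N$ to the parts, and put $\psi=r_{\hat N}-r_N$. By submodularity, $\psi$ is nondecreasing. Its values lie between $0$ and $2\delta^{k+1}|T_Q|$. By (1), replacing $N$ by $\hat N$ changes $\mu(c)-\mu(c')$ by
$$\int\bigl(\psi(\{e:c'_e\le t\})-\psi(\{e:c_e\le t\})\bigr)\,dt .$$
This is nonnegative and at most
$$\int\bigl(\psi(\{e:c_e\le t+\sigma\})-\psi(\{e:c_e\le t\})\bigr)\,dt=\sigma\,\psi(E(N)).$$
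By (7), these errors total at most $4\delta\Lambda$.

Minimum base costs in $\hat N$ are sums over the parts. We take the intersections of the parts with $Q$ as blocks, and obtain $\hat a$ and $\hat b$ by summing over all groups. The errors add up to at most $9\delta\Lambda$. □

**Theorem 7.4.** *For an $s$-free matroid, arbitrary intervals and any $\varepsilon>0$, a base $B$ with $\Delta(B)\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $f(q,s,\varepsilon)\,\mathrm{poly}$.*

*Proof.* Take $k=\lceil432/\varepsilon^2\rceil$ and substitute $\hat a,\hat b$ into (5). This changes each value by at most $18\delta\Lambda$. The new objective is a sum over blocks, so we minimize it by trying all subsets of each block. By Lemma 7.1, the resulting set $X$ satisfies
$$H(X)\le\frac{\mathrm{OPT}}{(1-\varepsilon)^2}+36\delta\Lambda\le\bigl((1-\varepsilon)^{-2}+\varepsilon\bigr)\mathrm{OPT}.$$
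Apply Theorem 3.1 and rescale $\varepsilon$. □

## 8 The Classification

We can now state the main result.

**Theorem 8.1.** *Fix a finite field, and let $\mathcal M$ be a minor-closed class of matroids representable over it. Consider the robust base problem on members of $\mathcal M$, given by matrices over this field. Exactly one of the following holds.*

1. *$\mathcal M$ omits the cycle matroid of some planar graph. The problem is solvable in polynomial time.*
2. *$\mathcal M$ contains the cycle matroids of all planar graphs, but omits $M(K_s)$ and $M^*(K_s)$ for some $s$. The problem is NP-hard. It has a $(1+\varepsilon)$-approximation in time $f(\varepsilon)\,\mathrm{poly}$ and an exact algorithm in time $2^{o(n)}\,\mathrm{poly}$.*
3. *$\mathcal M$ contains all graphic matroids or all cographic matroids. The problem is APX-hard and, under ETH, has no $2^{o(n)}\,\mathrm{poly}$ algorithm.*

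*The algorithms are deterministic and allow arbitrary intervals. The lower bounds hold for zero-one instances.*

*Proof.* Suppose that, for every $s$, the class contains $M(K_s)$ or $M^*(K_s)$. Then one of the two types occurs for infinitely many $s$, and closure under minors gives case 3. The cases are therefore exhaustive. They are disjoint because the cycle matroid of a planar graph is both graphic and cographic.

Over a fixed finite field, excluding the cycle matroid of a planar graph bounds the branch-width [17]. Theorem 6.2 then settles case 1. The algorithms of case 2 are Theorems 6.3 and 7.4. All the lower bounds follow from Theorem 4.1. □

**Corollary 8.2.** *Assume P ≠ NP. On a minor-closed class of graphs, RSTID is solvable in polynomial time if and only if the class omits a planar graph. It has a polynomial-time approximation scheme if and only if the class omits some graph. The same statements hold for the central tree problem.*

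## 9 RSTID on Graphs of Small Treewidth

The cycle matroid of a graph of treewidth $w$ has branch-width $O(w)$. By Theorem 6.2, central trees are therefore fixed-parameter tractable in $w$, and so is RSTID with a bounded number of distinct endpoints. For general intervals, the same theorem gives time $f(w)\,n^{O(w)}\,\mathrm{poly}$. This difference is unavoidable.

**Theorem 9.1.** *RSTID is W[1]-hard when parameterized by the treewidth $w$, even with polynomially bounded integer endpoints. Under ETH, such instances cannot be solved in time $f(w)\,n^{o(w)}$ for any computable $f$.*

*Proof.* We reduce from the problem of finding a $k$-clique in a graph $G_0$ on $\{1,\dots,L\}$. This problem is W[1]-hard and, under ETH, has no $f(k)L^{o(k)}$ algorithm [8].

Introduce variables $x_i,y_i\in\{0,\dots,L\}$ for $1\le i\le k$. For each $i$ and each $1\le p<L$, impose the clause
$$(x_i\le p)\vee(y_i\le L-p).$$
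Together these clauses say that $x_i+y_i\le L+1$. For $i<j$ and each ordered pair $p,p'$ of equal or nonadjacent vertices, impose the clause
$$(x_i\le p-1)\vee(y_i\le L-p)\vee(x_j\le p'-1)\vee(y_j\le L-p').$$
When $x_i+y_i=x_j+y_j=L+1$, it says that $(x_i,x_j)\ne(p,p')$. Hence the largest sum of the variables in a solution equals $k(L+1)$ exactly when $G_0$ has a $k$-clique.

Build a graph with a root $o$ and one vertex for each variable. Join each variable to $o$ by an edge with interval $[L,L]$. For a clause with conditions $a_j\le\alpha_j$, $1\le j\le m$, add a cycle $z_1v_1z_2v_2\cdots z_mv_mz_1$, where $z_1=o$ and the other vertices are new. Then:

- give the two cycle edges at $v_j$ the interval $[0,L+\alpha_j]$;
- add an edge $v_ja_j$ with interval $[\alpha_j,\Omega]$;
- for $j\ge2$, add an edge $oz_j$ with interval $[0,\Omega]$.

Here $\Omega=2\Sigma+1$, where $\Sigma$ is the sum of all the other upper endpoints. Deleting $o$ and the variables leaves disjoint paths, so the treewidth is at most $2k+2$.

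A tree that contains an edge with upper endpoint $\Omega$ has robust deviation greater than $\Sigma$. Every other tree has robust deviation at most $\Sigma$. It suffices to consider trees $T$ of the second kind. Such a tree contains all edges from $o$ to the variables and omits one edge of each clause cycle. If the omitted edge is incident with $v_j$, we say that $T$ *selects* the condition $a_j\le\alpha_j$. Let $\rho_a$ be the minimum of $L$ and the bounds of the selected conditions on the variable $a$.

In the worst scenario for $T$, edges of cost zero connect $o$ to every $z_j$ and to every selected $v_j$. Contract these edges. The cheapest edge at an unselected $v_j$ is $v_ja_j$, of cost $\alpha_j$. Contract these edges as well. What remains is a star with parallel edges, in which the cheapest edge from $o$ to $a$ costs $\rho_a$. The minimum spanning tree therefore costs
$$\sum_{\text{unselected}}\alpha_j+\sum_a\rho_a .$$
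On the other hand, $u(T)$ is a constant minus $\sum_{\text{selected}}\alpha_j$. By Lemma 2.1,
$$\Delta(T)=C-\sum_a\rho_a,$$
where $C$ is easily computed and does not depend on $T$.

The vector $\rho$ satisfies all clauses. Conversely, given any solution, selecting a true condition in each clause yields a vector $\rho$ that dominates it. Thus $\mathrm{OPT}=C-k(L+1)$ exactly when $G_0$ has a $k$-clique. □

## 10 Conclusion

The two sources of difficulty named in [3] act at different levels. In minor-closed classes over a finite field, and under the usual complexity assumptions, topology alone decides whether the robust base problem has a polynomial algorithm, an approximation scheme or a subexponential algorithm. The only obstructions are planar graphs, cliques and the duals of cliques, and each is already an obstruction for central bases. Within the polynomial case, the numerical data decide whether the exponent must grow with the width.

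The results do not cover infinite fields, and they do not determine the best approximation ratio in the third case. We have not optimized the subexponential bound or the dependence of the approximation scheme on $\varepsilon$.
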